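# On the Limits of Removing Name-Invariant Statistical Features from Reasoning Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on logical reasoning problems can exploit statistics, such as the number of rules, that correlate with the label. How many of these *statistical features* can be removed at once? We study this question for SimpleLogic (Zhang et al., 2022), scaled to $n$ predicates and reasoning depth $d$. We consider features that ignore predicate names and sentence order, graded by their *order*, the nesting depth of their counting operations. For large $n$ and $d$, we construct in randomized linear time a true and a false problem that differ in one word and agree on every feature of order up to $\Omega(\min\{d,\ n/(\log n\log\log n)\})$. Conversely, one feature of order $O(\min\{d,\ n/\log n\})$ always equals the label. This determines the counting quantifier depth of unordered Horn entailment, for rules with at most three premises, within a factor $O(\log\log n)$. The classical lower bound is $2^{\Omega(\sqrt{\log n})}$. The same example shows that polynomial-size networks which treat predicate names symmetrically need depth $\Omega(d)$ for $d\le n/(\log n\log\log n)$. Among such networks, layer-by-layer forward chaining is optimal up to a constant factor.

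## 1 Introduction

A reasoning benchmark is informative only if a model has to reason in order to score well on it. Zhang et al. (2022) show how easily this fails. On SimpleLogic, a space of propositional problems with definite clauses, BERT fits one sampling distribution almost perfectly and breaks down on another. Their account rests on three claims:

*C1:* A Transformer can solve problems of reasoning depth $d$ with $d+2$ layers.

*C2:* Statistics that leak the label are inherent in logical reasoning.

*C3:* These statistics can be composed without limit, and removing them jointly is infeasible.

The first claim is a theorem. The other two are supported by the monotonicity of entailment and by the growing cost of balancing three particular statistics. This leaves a quantitative question: *if we may design the data freely, how complex is the simplest statistic that must still leak the label?*

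We measure a statistic by its **order**, the number of nested aggregations over predicates that it uses (Sec. 2). The number of rules and the branching factor have order at most 4, as does any function of them. All features in this hierarchy are invariant under renaming predicates and reordering sentences. Throughout, let

$$\mu=\min\Big\{d,\ \frac{n}{\log n\,\log\log n}\Big\}.$$

On the one hand, **C2 holds at high order**. A feature of order $O(\min\{d,n/\log n\})$ determines the label on every distribution (Theorem 1). This follows quickly from a classical pebbling theorem.

On the other hand, **almost everything below that order can be removed at once**. Our main result is a pair of problems with opposite labels on which all features of order up to $\Omega(\mu)$ agree (Theorem 2). The two bounds match up to a constant factor when $d\le n/(\log n\log\log n)$, and up to $O(\log\log n)$ for all larger $d$.

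In logical terms, Theorem 2 is a lower bound on quantifier depth, with counting and with any number of variables. The classical bound for this problem is $2^{\Omega(\sqrt{\log n})}$ (Immerman, 1981). The best comparable bound we can extract from later work is $\Omega(n^{1/3})$ (Grohe et al., 2023; see Sec. 5).

The same pair **limits improvements to C1** for networks that are symmetric in the predicate names. Such a network with fewer than $\binom nk$ neurons, where $k\le n/4$, needs depth $\Omega(\mu/k)$. Size $n^{O(k)}$ and depth $O(\min\{d,n/k\})$ suffice (Theorem 5).

Our results are asymptotic. The constants are large, and we claim nothing about the original setting of 30 predicates.

## 2 Grading the Statistical Features of SimpleLogic

### 2.1 Problem Space Definition

Fix a vocabulary of $n$ words, which serve as predicates. A *sentence* is a fact $y$, a rule $y_1\wedge\dots\wedge y_b\to y$ with $1\le b\le3$, or a query $y?$. A *problem* is a set of sentences with exactly one query. Its label is True if the query can be proved from the facts and rules.

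Let $\mathrm{SL}(n,d)$ consist of the problems with at most four rules per occurring predicate on average, and with reasoning depth at most $d$. We use only two properties of reasoning depth. For a true problem, it is the depth of a shallowest proof. For either label, it is at most $d$ if the rules are acyclic and every chain of rules is shorter than $d$.

**What is the order of a feature?** Features are expressions whose variables range over the vocabulary. They are built in three ways.

1. The tests "$y=y'$" and "this sentence, written in the given variables, is present" have order 0.
2. An arbitrary function of finitely many features is a feature. Its order is the largest of their orders.
3. If $f$ has order $r$, the multiset of its values as one variable ranges over the vocabulary has order $r+1$.

A *statistical feature* is a feature without free variables. Sums, averages, quantiles and existential quantifiers are all functions of multisets. So the number of facts has order 1, and the number of copies of any pattern on $r$ predicates has order at most $r$. We place no limit on the size or running time of a feature. For Boolean features and fixed $n$, order is quantifier depth in first-order logic with counting.

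Let $R(n,d)$ be the largest $r$ for which some distribution on $\mathrm{SL}(n,d)$ has a balanced label that is independent of the *joint* value of all statistical features of order at most $r$.

### 2.2 Features of High Order Cannot Be Removed

**Theorem 1.** *There is a statistical feature of order at most $\min\{3d+1,\ O(n/\log n)\}$ that equals the label on all of $\mathrm{SL}(n,d)$.*

The feature looks for a proof of the query, and a pebbling strategy lets it name few predicates along each branch of the check. The proof is in Appendix A.

## 3 Features of Lower Order Can Be Removed Jointly

**Theorem 2.** *There are absolute constants $\varepsilon>0$ and $n_0$ such that, for all $n,d\ge n_0$, the space $\mathrm{SL}(n,d)$ contains a true problem $P^+$ and a false problem $P^-$ that have the same facts and rules and agree on every statistical feature of order at most $\varepsilon\mu$. A randomized algorithm outputs such a pair with probability at least $0.9$, using $O(n)$ word operations.*

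Together with Theorem 1, this gives

$$\lfloor\varepsilon\mu\rfloor\ \le\ R(n,d)\ \le\ \min\{3d,\ O(n/\log n)\}.$$

We describe the construction and outline the argument here. Appendices B–D contain the full proof. All vectors and matrices are over $\mathbb F_2$, and $|z|$ denotes Hamming weight.

### 3.1 Sampling the Two Problems

**A recursive graph.** For $j\ge0$, put

$$g_j=\lceil\log_2(j+2)\rceil,\qquad \ell_j=512\cdot2^jg_j,\qquad w_j=384\,\ell_j .$$

Note that $2w_{j-1}\le w_j\le4w_{j-1}$. A *block* $I$ of level $j$ is a directed acyclic graph, whose vertices we call *wires*. It has an entry register $\mathrm{in}(I)$ and an exit register $\mathrm{out}(I)$, each of $w_j$ wires.

A block of level 0, called a *leaf*, is a single register that serves as both entry and exit. A block $I$ of level $j\ge1$ consists of two new registers and two copies $I_1,I_2$ of the block of level $j-1$. Three matrices specify the new edges, with an edge $u\to v$ whenever entry $(v,u)$ is 1.

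| Matrix | Columns | Rows | Parameter |
|---|---|---|---|
| $M_1$ | $\mathrm{in}(I)$ | $\mathrm{in}(I_1)$ | $K_1=20$ |
| $M_2$ | $\mathrm{in}(I),\ \mathrm{out}(I_1)$ | $\mathrm{in}(I_2)$ | $K_2=80$ |
| $M_3$ | $\mathrm{in}(I),\ \mathrm{out}(I_1),\ \mathrm{out}(I_2)$ | $\mathrm{out}(I)$ | $K_3=640$ |

Each column of $M_i$ is the sum of $K_i$ independent, uniformly random unit vectors. The matrices are drawn independently, once for each level.

Our graph is a block of level $h\ge1$, called the *root*, with wire set $V$. Fix a wire $t$ in its entry register. Every wire has at most 740 successors. By induction, a block of level $j$ has $N_j\le2(j+1)w_j$ wires, and its paths have at most $3(2^j-1)$ edges.

**From wires to rules.** Give each wire $u$ the equation

$$E_u:\qquad x_u=\sum_{v:\,u\to v}x_v .$$

If $u$ has at least two successors, compute this sum by a balanced binary tree with root $u$ and the successors at the bottom. The other vertices of the tree are new *auxiliary nodes*. If $u$ has one successor, that successor is its only child.

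A *node* is a wire or an auxiliary node. Each node $y$ receives two words $y^0,y^1$ and the following sentences, for all $a,b\in\mathbb F_2$:

- the fact $y^0$, if $y$ has no children;
- the rules $v^a\to y^a$, if its only child is $v$;
- the rules $u^a\wedge v^b\to y^{a+b}$, if its children are $u,v$.

By induction, every $y^0$ is provable and no $y^1$ is. The problem $P^+$ has query $t^0$, and $P^-$ has query $t^1$. There are at most twice as many rules as occurring predicates, and chains of rules are shorter than $30\cdot2^h$.

**Choosing the level.** We reserve two further *spare* words per node, which occur in neither problem. There are at most $740N_h$ nodes, so we take the largest $h$ with

$$30\cdot2^h\le d\qquad\text{and}\qquad 2960N_h\le n.$$

Since $h\le\log_2n$, we have $N_{h+1}=O(2^h\log n\log\log n)$. Maximality of $h$ therefore gives

$$2^h=\Omega(\mu).\tag{1}$$

### 3.2 The Two Problems Look Alike

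Suppose the equations had a solution with $x_t=1$. Exchanging $y^0$ and $y^1$ at every node of value 1 would then turn $P^+$ into $P^-$. There is no such solution, but we can pretend to have one for a long time.

**Proposition 3.** *With probability at least $0.9$ over the matrices, the following holds. Among the assignments $a:S\to\mathbb F_2$ with $t\in S\subseteq V$, $|S|<2^h$ and $a_t=1$, some can be designated* safe *so that:*

1. *the assignment $t\mapsto1$ on $\{t\}$ is safe;*
2. *a safe assignment on $S$ extends to a safe assignment on every $S'\supseteq S$ with $|S'|<2^h$;*
3. *a safe assignment on $S$ satisfies every equation whose variables all lie in $S$.*

The idea is to hide the contradiction at the first leaf around which $S$ is sparse at every scale. We require a sum of variables in $S$ to vanish whenever it has little influence on the registers that lead to this leaf. Expansion of $M_1$ and $M_2$ makes these sums a vector space.

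As $S$ grows, the hiding place moves to later leaves. The main step shows that a move creates no new requirement on values already given. This is the purpose of $M_3$, which prevents a large influence inside a block from cancelling before the exit.

A feature of order $r$ names at most $r$ words along each branch, and each word concerns at most 740 wires. So Proposition 3 defeats all features of order below $(2^h-1)/740$.

### 3.3 A Dataset Without Low-Order Features

Fix a successful pair. To draw an example, choose $P^+$ or $P^-$ with a fair coin and rename the vocabulary uniformly at random. Then write the facts in random order, the rules in random order, and the query.

**Corollary 4.** *Under this distribution, the label is independent of the joint value of all statistical features of order at most $\varepsilon\mu$. It is also independent of the verbatim contents of any fixed set of at most $\varepsilon\mu$ sentence positions.*

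**Discussion.** No example is rejected, so the cost of sampling does not grow with the number of features removed. However, Zhang et al. also ask that balancing preserve the feature marginals of a given dataset, and our distribution does not do this. Its examples are renamings of two problems. It shows that low-order features are not forced by the logic itself, and it is not meant as a realistic training set.

## 4 Symmetric Networks Must Be Deep

A *network* is a finite directed acyclic graph of neurons with labelled edges and one output neuron. There is one input neuron for each possible sentence, indicating whether that sentence is present. Every other neuron applies an arbitrary function to the multiset of pairs (edge label, value) that it receives. The depth is the length of a longest path.

The network is *symmetric* if the permutations of the vocabulary act on it by automorphisms that rename the inputs, preserve labels and functions, and fix the output.

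**Theorem 5.** *Let $n,d\ge n_0$ and $1\le k\le n/4$.*

1. *A symmetric network with fewer than $\binom nk$ neurons and depth less than $\varepsilon\mu/k$ has the same output on $P^+$ and $P^-$. As a classifier, it has accuracy exactly $1/2$ on the distribution of Corollary 4.*
2. *Some symmetric network with $n^{O(k)}$ neurons and depth $O(\min\{d,n/k\})$ solves all of $\mathrm{SL}(n,d)$.*

For $d\ge n$ and $k\le n^{0.99}$, the two parts match up to a factor $O(\log n\log\log n)$ in depth and a polynomial in size.

**Which Transformers are covered?** Suppose each sentence is parsed into a bounded number of vectors that carry no information about its position in the text. Suppose also that renaming predicates permutes the hidden coordinates, and that the parameters respect these permutations. The reasoning layers of Zhang et al. have this form once their predicate signatures are taken to be one-hot vectors.

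Unroll such a model over all $O(n^4)$ possible sentences, masking the absent ones. Attention, normalization and the feed-forward map each take a constant number of levels of neurons, and the resulting network is symmetric. Hence, at polynomial width and any precision, the model needs $\Omega(\mu)$ layers.

**Which are not?** The theorem does not cover BERT with arbitrary word and position embeddings. Some restriction is to be expected, since a similar depth bound for all polynomial-size threshold circuits would separate P from NC.

## 5 Related Work

Several studies reduce the features identified by Zhang et al. (2022). Sanyal et al. (2022) adjust and filter their sampler. Vompa and Tammet (2026) build nearly identical problems with opposite labels, and note that higher-order structural features survive their heuristic. Abbe et al. (2024) study how many input tokens are needed to correlate with a label, and the second part of Corollary 4 is a statement of that kind. Our aim is to find the order at which removal becomes impossible.

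The closest work is in finite model theory. Immerman (1981) proved the $2^{\Omega(\sqrt{\log n})}$ bound for unordered alternating reachability, the graph form of Horn entailment. Encoding parity equations by exchangeable pairs is due to him and to Cai et al. (1992). The latter obtain linear bounds, but their equations cannot be solved by forward propagation. Berkholz and Nordström (2016) refine Immerman's construction. Grohe et al. (2023) use layered expanders to build parity structures that a constant number of variables can distinguish, but for which $k$ variables need quantifier depth $\Omega(n/k^2)$. With unrestricted variables this yields $\Omega(n^{1/3})$, although it is not stated for Horn entailment. Their bound is already linear for constant $k$. What we add is a nearly linear bound with no restriction on variables.

Our proof borrows several other ideas. The two-copy recursion is modelled on the pebbling graphs of Paul et al. (1977). Pebbling bounds do not transfer directly to parity equations, because contributions along different paths can cancel; Appendix C deals with this. Using expansion to close a family of light parity constraints under addition is familiar from proof complexity (Schoenebeck, 2008). The passage to formulas and networks follows Hella's (1996) bijective game and the support method of Anderson and Dawar (2017) and Dawar and Wilsenach (2020). Dawar et al. (2026) use the structures of Grohe et al. to obtain $n^{\Omega(1)}$ depth bounds for symmetric algebraic circuits. Bhattacharyya (2026) treats invariant neural architectures as symmetric circuits.

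## 6 Conclusion

Name-invariant statistical features are inherent in SimpleLogic, but only at high order. For large $d$ up to $n/(\log n\log\log n)$, the first unavoidable feature has order $\Theta(d)$, as forward chaining itself does. In the same range, polynomial-size symmetric networks need depth $\Theta(d)$. For larger $d$, we leave open a factor of $\log\log n$ in the order. It enters our proof at one point, the count of sparse injections in Lemma 7.

## References

- E. Abbe, S. Bengio, A. Lotfi, C. Sandon, O. Saremi. 2024. How far can Transformers reason? The globality barrier and inductive scratchpad. *NeurIPS*.
- M. Anderson, A. Dawar. 2017. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*.
- C. Berkholz, J. Nordström. 2016. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. *LICS*.
- D. Bhattacharyya. 2026. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.
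- J.-Y. Cai, M. Fürer, N. Immerman. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica*.
- S. M. Chan. 2013. Just a pebble game. *CCC*.
- A. Dawar, P. Dwivedi, B. Pago, T. Seppelt. 2026. Depth hierarchies for symmetric algebraic circuits. arXiv:2611.23541.
- A. Dawar, G. Wilsenach. 2020. Symmetric arithmetic circuits. *ICALP*.
- J. Dixon, B. Mortimer. 1996. *Permutation Groups*. Springer.
- P. Dymond, M. Tompa. 1985. Speedups of deterministic machines by synchronous parallel machines. *JCSS*.
- M. Grohe, M. Lichter, D. Neuen. 2023. The iteration number of the Weisfeiler–Leman algorithm. arXiv:2301.13317.
- L. Hella. 1996. Logical hierarchies in PTIME. *Information and Computation*.
- N. Immerman. 1981. Number of quantifiers is better than number of tape cells. *JCSS*.
- W. Paul, R. Tarjan, J. Celoni. 1977. Space bounds for a game on graphs. *Mathematical Systems Theory*.
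- S. Sanyal, Z. Liao, X. Ren. 2022. RobustLR: Evaluating robustness to logical perturbation in deductive reasoning. arXiv:2205.12598.
- G. Schoenebeck. 2008. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.
- E. Vompa, T. Tammet. 2026. The scaling properties of implicit deductive reasoning in Transformers. arXiv:2605.04330.
- H. Zhang, L. H. Li, T. Meng, K.-W. Chang, G. Van den Broeck. 2022. On the paradox of learning to reason from data. arXiv:2205.11502.

## A Proof of Theorem 1

We use the following game on a directed acyclic graph with at most $n$ vertices and in-degree at most 3. One vertex starts out pebbled and *challenged*. In each round, Pebbler pebbles some vertices, and Challenger either keeps the challenge or moves it to one of them. The game ends when all in-neighbours of the challenged vertex are pebbled. Dymond and Tompa (1985) prove that Pebbler can force the end with $O(n/\log n)$ pebbles in total.

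Let $P$ be a true problem with query $q$. For each provable word, choose a fact or rule by which forward chaining first derives it, and draw edges from the body to the head. This graph is acyclic and has in-degree at most 3. Its paths into $q$ have length at most $d$.

Suppose its vertices are coloured red and blue, with $q$ red. By asking for colours, we want to find a red vertex whose in-neighbours have all been asked and are blue. There are two strategies.

- Walk backwards from $q$ along red vertices. This takes at most $3d$ questions.
- Follow Pebbler's strategy, asking for the colour of each pebbled vertex, against a Challenger who always challenges the topologically earliest red pebbled vertex (cf. Chan, 2013). This takes $O(n/\log n)$ questions.

Take the shallower decision tree, with no repeated questions, and turn it into a formula. A question about $v$ becomes $\exists y_v(\psi_{\rm red}\wedge\psi_{\rm blue})$, where the conjuncts come from the two subtrees. An answer $v$ becomes the test that the sentence chosen for $v$, written in the corresponding variables, is present. If $\psi$ is the resulting formula, put

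$$\psi_P=\exists y_q\,(y_q\text{ is the query}\ \wedge\ \psi).$$

The problem $P$ satisfies $\psi_P$, with $y_v=v$. Suppose a false problem satisfied it. Descend the tree, choosing witnesses, and call $v$ red exactly when its witness is unprovable in that problem. Then $q$ is red. We arrive at a fact or rule that is present, has a provable body, and has an unprovable head. This is impossible.

The disjunction of $\psi_P$ over the finitely many true $P\in\mathrm{SL}(n,d)$ therefore equals the label and has the stated order. ∎

## B Properties of the Random Matrices

**Lemma 6.** *Let $K\ge20$ and $\ell\ge1$ be integers, let $w=384\ell$ and $m\le8w$, and let $H\subseteq\mathbb F_2^m$. Draw a $w\times m$ matrix $M$ whose columns are independent sums of $K$ independent uniform unit vectors. With probability at least $1-5/\ell-|H|2^{-\ell}$,*

$$|Mz|>\tfrac12\min\{K|z|,\ell\}$$

*for every nonzero $z$ such that $K|z|\le\ell$ or $z\in H$.*

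*Proof.* Fix $z$ of weight $s\ge1$ and put $\nu=\min\{Ks,\ell\}$. The vector $Mz$ is the endpoint of a random walk of $Ks$ steps on the hypercube. Suppose $|Mz|\le\nu/2$. Then the weight is at most $3\nu/2$ throughout the last $\nu$ steps, and at least $\nu/4$ of these steps lower it.

Given the past, the probability that a step starts at weight at most $3\nu/2$ and lowers the weight is at most $3\nu/(2w)$. A union bound over sets of steps gives

$$\Pr\big[|Mz|\le\nu/2\big]\le2^\nu\Big(\frac{3\nu}{2w}\Big)^{\nu/4}=2^{-\nu}\Big(\frac\nu\ell\Big)^{\nu/4}.$$

The vectors of $H$ with $Ks>\ell$ thus contribute at most $|H|2^{-\ell}$ to the failure probability.

For $Ks\le\ell$, there are at most $(3072e\ell/s)^s$ vectors of weight $s$. With $A=3072eK2^{-K}$, they contribute at most

$$A^s(Ks/\ell)^{(K/4-1)s}\le A^sKs/\ell .$$

For $K\ge20$ we have $A<0.16$ and $KA<3.2$. The sum over $s$ is therefore at most $KA/((1-A)^2\ell)<5/\ell$. ∎

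**Signals.** An *injection* is a vector $c$ indexed by wires. Its *signal* $\lambda$ is defined in topological order by

$$\lambda_v=c_v+\sum_{u:\,u\to v}\lambda_u .$$

The signal is linear in $c$. For a block $I$ that is not a leaf, let $z_i(I)$ be the restriction of $\lambda$ to the wires indexing the columns of $M_i$. Thus $z_1(I)$ is a subvector of $z_2(I)$, which is a subvector of $z_3(I)$. By construction,

$$\lambda|_{\mathrm{in}(I_i)}=M_iz_i(I)+c|_{\mathrm{in}(I_i)}\quad(i=1,2),\qquad \lambda|_{\mathrm{out}(I)}=M_3z_3(I)+c|_{\mathrm{out}(I)}.\tag{2}$$

**Lemma 7.** *With probability at least $0.9$, the following hold at every level $1\le j\le h$.*

**(P1)** *For $i\in\{1,2\}$ and every $z$ with $|z|<2^{j+1}$, we have $|M_iz|\ge K_i|z|/2$.*

**(P2)** *Take a block $I$ of level $j$ in isolation and an injection of weight less than $2^{j+1}$. If $|M_3z_3(I)|<2^{j+1}$, then $|z_3(I)|<2^{j-1}/80$.*

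*Proof.* For (P1), apply Lemma 6 with $\ell=\ell_{j-1}$ and $H=\emptyset$. The matrices have at most $5w_{j-1}$ columns, and $80\cdot2^{j+1}\le\ell_{j-1}$.

For (P2), condition on the lower levels and on $M_1,M_2$. Let $H$ be the set of vectors $z_3(I)$ produced by injections of weight less than $2^{j+1}$. This set does not depend on $M_3$. Since $N_j\le2(j+1)w_j$,

$$\log_2|H|\le2^{j+1}\log_2\frac{eN_j}{2^{j+1}}\le2^{j+1}\log_2\big(196608\,e\,(j+1)g_j\big)\le2^{j+1}\cdot22g_j\le\ell_j/2 .$$

Apply Lemma 6 with $\ell=\ell_j$ and $K=640$. We have $\ell_j/2>2^{j+1}$. So a nonzero $z\in H$ with $|M_3z|<2^{j+1}$ satisfies $320|z|<2^{j+1}$, which is (P2).

Level $j$ fails with probability at most $10/\ell_{j-1}+5/\ell_j+2^{-\ell_j/2}\le13/\ell_{j-1}$. The sum over all levels is at most $26/512<0.1$. ∎

## C Proof of Proposition 3

Assume (P1) and (P2). Order the leaves so that, in every block $I$, those of $I_1$ precede those of $I_2$.

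A leaf $p$ is *clear* for $S\subseteq V$ if, for every $0\le j\le h$, the block of level $j$ containing $p$ has fewer than $2^j$ wires in $S$. In particular, $p\cap S=\emptyset$. If $|S|<2^h$, a clear leaf exists: descend from the root, always into a child with no more wires of $S$ than its sibling.

Let $p\subseteq I$. An injection is *quiet at $p$ within $I$* if

- its signal vanishes on $p$, and
- $|z_i(J)|<2^j$ for every block $J$ with $p\subsetneq J\subseteq I$, where $j$ is the level of $J$ and $J_i$ is the child containing $p$.

When $I$ is the root, we simply say *quiet at $p$*. In Lemmas 8–11, all injections are supported in $S$, and $p$ is clear for $S$.

### C.1 Quiet Injections Form a Subspace

**Lemma 8.** *Let $I$ have level $j\ge1$, with $p\subseteq I_i$. If $c$ is quiet at $p$ within $I_i$ and $|z_i(I)|<2^{j+1}$, then $|z_i(I)|<2^{j+1}/K_i$.*

*Proof.* The signal on $\mathrm{in}(I_i)$ has weight less than $2^{j-1}$. Indeed, it is zero if $I_i=p$, and otherwise it is part of the vector bounded by quietness at $I_i$. Since $p$ is clear, $c$ has weight less than $2^{j-1}$ on $I_i$. By (2), $|M_iz_i(I)|<2^j$. Now apply (P1). ∎

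**Lemma 9.** *The injections supported in $S$ that are quiet at $p$ form a vector space.*

*Proof.* The zero injection is quiet. For a sum of two quiet injections, the signal vanishes on $p$, and the relevant vector at each level $j$ has weight less than $2^{j+1}$. Apply Lemma 8 successively at levels $1,\dots,h$. Each application improves the bound at that level to below $2^j$, which supplies the hypothesis for the next. ∎

### C.2 Quietness Passes to Earlier Clear Leaves

Let $\phi(I)=(\lambda+c)|_{\mathrm{in}(I)}$ be the signal arriving at $I$ from outside. By (2), $\phi(I_i)=M_iz_i(I)$. The columns of $M_i$ have weight at most $K_i$, so

$$|\phi(I_i)|\le K_i\,|z_i(I)|.\tag{3}$$

**Lemma 10.** *Let $I\supseteq p$ have level $j$. If $|\phi(I)|<2^j$ and $\big|\lambda|_{\mathrm{out}(I)}\big|<2^j$, then $c$ is quiet at $p$ within $I$.*

*Proof.* We use induction on $j$. For $j=0$, both $\phi(I)$ and $c|_I$ vanish, so the signal vanishes on $p$.

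Let $j\ge1$. All edges entering $I$ end in $\mathrm{in}(I)$. So the signal inside $I$ is the one produced in the isolated block by the injection $c|_I+\phi(I)$, whose weight is less than $2^{j+1}$. By (2) and clearness, $|M_3z_3(I)|<2^{j+1}$. Hence (P2) gives

$$|z_3(I)|<2^{j-1}/80 .$$

This implies the quietness condition at $I$. For the child $I_i$ containing $p$, it also gives $\big|\lambda|_{\mathrm{out}(I_i)}\big|<2^{j-1}$ and, by (3), $|\phi(I_i)|<2^{j-1}$. The induction hypothesis applies to $I_i$. ∎

**Lemma 11.** *Let $p\le p'$ both be clear for $S$. If $c$ is quiet at $p'$, then it is quiet at $p$.*

*Proof.* Assume $p<p'$. Let $I$ be the smallest block containing both, and let $j$ be its level. Then $p\subseteq I_1$ and $p'\subseteq I_2$. Above $I$, the conditions for the two leaves are identical.

Lemma 8, applied to $p'$, gives $|z_2(I)|<2^j/40$. The vector $z_2(I)$ contains both $z_1(I)$ and the signal on $\mathrm{out}(I_1)$. So the condition for $p$ holds at $I$, and $\big|\lambda|_{\mathrm{out}(I_1)}\big|<2^{j-1}$. By (3), $|\phi(I_1)|<20\cdot2^j/40=2^{j-1}$. Lemma 10, applied to $I_1$, gives the remaining conditions. ∎

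### C.3 Safe Assignments

For $|S|<2^h$, let $p(S)$ be the first clear leaf. Identify $\mathbb F_2^S$ with the injections supported in $S$. Let $Q(S)\subseteq\mathbb F_2^S$ consist of those that are quiet at $p(S)$, which is a subspace by Lemma 9. Call $a:S\to\mathbb F_2$ *safe* if $a_t=1$ and

$$\sum_{v\in S}a_vc_v=0\qquad\text{for every }c\in Q(S).$$

Write $\delta_u$ for the unit vector at wire $u$. We check the three claims of Proposition 3.

**Start.** For $S=\{t\}$, we must show that $\delta_t$ is not quiet at $p=p(S)$. Suppose it is, so that its signal vanishes on $p$. Let $I$ be a block with $p\subseteq I_i$ such that the signal vanishes on $\mathrm{in}(I_i)$. Since $t\notin I_i$, (2) gives $M_iz_i(I)=0$. Quietness and (P1) force $z_i(I)=0$, so the signal vanishes on $\mathrm{in}(I)$. By induction it vanishes on the entry of the root. This contradicts $\lambda_t=1$.

**Extension.** Let $a$ be safe on $S$, and let $S'\supseteq S$ with $|S'|<2^h$. The leaf $p(S')$ is also clear for $S$, so $p(S)\le p(S')$. Lemma 11 gives

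$$Q(S')\cap\mathbb F_2^S\subseteq Q(S).$$

Thus the linear functional $a$ on $\mathbb F_2^S$ and the zero functional on $Q(S')$ agree on the intersection of their domains. They have a common linear extension to $\mathbb F_2^{S'}$, which is a safe assignment extending $a$.

**Equations.** Suppose all variables of $E_u$ lie in $S$. Its coefficient vector is $c=\delta_u+\sum_{u\to v}\delta_v$, and the signal of $c$ is exactly $\delta_u$. This signal vanishes on $p(S)$ because $u\in S$. Its weight is $1<2^j$ for all $j\ge1$. Hence $c\in Q(S)$, and every safe assignment on $S$ satisfies $E_u$. ∎

## D Proofs of Theorem 2, Corollary 4 and Theorem 5

Fix matrices for which Proposition 3 holds.

### D.1 From Assignments to Renamings

For a wire $y$, put $D(y)=\{y\}$. For an auxiliary node $y$, let $D(y)$ be the set of wires below it in its summation tree. Each of the four words of a node inherits this set, and all remaining words get the empty set. For a sentence or a tuple, take the union over its words. Each word contributes at most 740 wires.

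For $x\in\mathbb F_2^V$, put $x_y=\sum_{v\in D(y)}x_v$. At every node with $x_y=1$, let $\pi_x$ exchange $y^0$ with $y^1$ and also exchange the two spare words. Then $x\mapsto\pi_x$ is a homomorphism into the *even* permutations of the vocabulary, and each $\pi_x$ preserves $D$.

**Lemma 12.** *Let $x$ extend a safe assignment on $S$, and let $\sigma$ be a sentence with $D(\sigma)\subseteq S$. Then $\sigma\in P^+$ if and only if $\pi_x\sigma\in P^-$.*

*Proof.* Both statements are false unless, up to superscripts, $\sigma$ is the query or one of the sentences of some node $y$. The case of the query follows from $x_t=1$.

In the other case, membership in either problem means that the superscripts sum to zero. The map $\pi_x$ changes this sum by $x_y$ plus the values of the children of $y$. For an auxiliary node, this change is identically zero. For a wire, it is zero because the variables of $E_y$ lie in $D(\sigma)\subseteq S$. ∎

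**Lemma 13.** *Let the additive group $\mathbb F_2^V$ act on a network by automorphisms that preserve labels and functions and fix the output, with $x$ acting as $\pi_x$ on the inputs. Suppose each neuron $g$ has a set $D(g)\subseteq V$ such that:*

- *$D$ is constant on orbits, and equals $D(\sigma)$ on the input neuron for $\sigma$;*
- *$x\cdot g=g$ whenever $x$ vanishes on $D(g)$;*
- *for every path $\gamma$, the union $D(\gamma)$ of these sets has fewer than $2^h-1$ elements.*

*Then the network has the same output on $P^+$ and $P^-$.*

*Proof.* We prove the following claim in topological order. Let $a$ be safe on $S\supseteq D(g)$, and suppose $|S\cup D(\gamma)|<2^h$ for every path $\gamma$ ending at $g$. Then

$$g(P^+)=(x\cdot g)(P^-)\quad\text{for every }x\text{ extending }a .$$

For inputs, this is Lemma 12. For any other neuron $g$, consider an orbit $O$ containing a predecessor of $g$. Extend $a$ safely to $S\cup D(O)$, and let $x'\in\mathbb F_2^V$ extend the result. Since $x$ and $x'$ agree on $D(g)$, we have $x'\cdot g=x\cdot g$.

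So $x'$ maps the edges from $O$ into $g$ bijectively onto the edges from $O$ into $x\cdot g$, preserving labels. By the induction hypothesis for the extended assignment, corresponding edges carry the same value on $P^+$ and $P^-$ respectively. Taking all orbits together, $g$ and $x\cdot g$ receive the same multiset, which proves the claim.

Finally, apply the claim to the output neuron $g$, with a safe assignment on $\{t\}\cup D(g)$. ∎

### D.2 Completing the Proofs

By (1), we can fix an absolute constant $\varepsilon>0$ with $3700\,\varepsilon\mu<2^h-1$.

**Theorem 2.** Take a statistical feature of order $r\le\varepsilon\mu$, with its bound variables renamed apart. Unroll it into a network. There is a neuron for each occurrence of a subexpression and each assignment $\alpha$ of words to the variables bound above that occurrence. Sentence tests read the corresponding inputs, and equality tests are constants. Edges into a function neuron are labelled by argument position.

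Let $x$ act by renaming $\alpha$ with $\pi_x$, and give the neuron the set $D(\alpha)$. The assignments along a path are nested, so $|D(\gamma)|\le740r<2^h-1$. Lemma 13 shows that the feature agrees on $P^+$ and $P^-$.

The labels and membership in $\mathrm{SL}(n,d)$ were checked in Sec. 3.1. Drawing the matrices and writing the sentences takes $O(N_h)=O(n)$ word operations. ∎

**Corollary 4.** Statistical features are invariant under renaming, so those of order at most $\varepsilon\mu$ are constant on the distribution.

For the second statement, fix at most $\varepsilon\mu$ positions. Before renaming, they hold a uniformly random tuple $\tau$ of distinct sentences of the chosen problem, with prescribed types (fact, rule or query). Each sentence has at most three words, so $S(\tau)=\{t\}\cup D(\tau)$ has fewer than $2^h$ elements.

For each such set $S$, fix a vector $x(S)$ extending a safe assignment on $S$. The map $\tau\mapsto\pi_{x(S(\tau))}\tau$ preserves $S(\tau)$, so it is its own inverse. By Lemma 12, it is a bijection between the admissible tuples of $P^+$ and those of $P^-$. After a uniform renaming, $\tau$ and its image have the same distribution. Hence the contents of these positions have the same law under both labels. ∎

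**Theorem 5, part 1.** We use the following consequence of Dixon and Mortimer (1996, Theorem 5.2B). If $n>8$ and $1\le k\le n/4$, then for every subgroup of $\mathrm{Sym}(n)$ of index less than $\binom nk$, there is a set $X$ with $|X|<k$ such that the subgroup contains all even permutations fixing $X$ pointwise.

The stabilizer of a neuron has index less than $\binom nk$, so each neuron has such a set $X$. Let $x\in\mathbb F_2^V$ act through $\pi_x$. In each orbit of non-input neurons under this action, choose a representative and assign its set $D(X)$ to the whole orbit.

If $x$ vanishes on $D(X)$, then $\pi_x$ is even and fixes $X$ pointwise, so it fixes the representative. Since $\mathbb F_2^V$ is abelian, it fixes the whole orbit.

A network of depth 0 has constant output. In a network of depth $L$ with $1\le L<\varepsilon\mu/k$, a path from an input satisfies

$$|D(\gamma)|\le740(kL+4)\le3700\,kL<2^h-1 .$$

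Any other path satisfies $|D(\gamma)|\le740k(L+1)\le3700\,kL$ as well. Lemma 13 gives equal outputs on $P^+$ and $P^-$. A symmetric network is invariant under renaming, so its output is constant on the distribution of Corollary 4.

**Theorem 5, part 2.** The network works in stages and keeps one "known" neuron per word, initialized by the facts. A stage has an AND neuron for every sequence of at most $k$ possible rules. This neuron checks that the rules are present, and that each body word is already known or is the head of an earlier rule in the sequence. An OR neuron then marks a word as known if it was known before or is the last head of an accepted sequence.

Each stage performs at least one full step of forward chaining. It also adds either $k$ new words or all remaining provable words. So $\min\{d,\lceil n/k\rceil\}$ stages suffice, and two more levels test whether the query is known. The network is symmetric and has $n^{O(k)}$ neurons. ∎
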